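# The Worst-Case Gain of Reparameterization under Performative Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model shifts the data, the resulting gradient term can be estimated by reparameterization or by the score function. For Gaussian data and a quadratic loss, Cyffers et al. (2024) found that reparameterization divides the variance by a factor of order the dimension $d$, even against the best baseline. We ask how much of this factor is retained by *every* convex loss, and show that the answer is its square root. For isotropic Gaussian shifts, the smallest variance ratio among convex losses with gradient kurtosis at most $\kappa$ is $(1+o(1))\sqrt{d/\log\kappa}$ when $1\ll\log\kappa\ll d$. The extremal losses are multiclass hinge losses. We also determine the smallest ratio, up to universal constants, for every covariance and every shift operator. The main tool is a sharp reverse Poincaré inequality for convex functions. The order $\sqrt d$ persists for regular i.i.d. features, whereas dependent features produce every exponent between 0 and 1.

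## 1 Introduction

A scoring rule that is made public changes the population it scores. Perdomo et al. (2020) capture this through the performative risk $\mathrm{PR}(\theta)=\mathbb E_\theta[\ell(Z;\theta)]$, in which the parameter acts both on the loss and on the law of the data. Gradient methods must estimate the second effect from the individuals observed after a deployment. The variance of the estimator determines how many individuals are needed.

Izzo et al. (2021) use the score function for this purpose. Cyffers et al. (2024) describe the response by a push-forward map, which leads to a reparameterization estimator. In their Gaussian mean estimation example, the ratio of the two variances grows linearly with $d$, even after the baseline of the score function estimator is optimized. They leave other losses and distributions open. Since the losses they study are convex in the features, it is natural to ask what growth in $d$ convexity guarantees.

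Earlier comparisons do not settle this. Rezende et al. (2014) treat a scalar quadratic, and Xu et al. (2019) prove coordinatewise domination for quadratic objectives under mean-field Gaussians. Mohamed et al. (2020) show by examples that no ordering holds for general objectives. Domke (2019) bounds the reparameterization variance alone. Lower bounds for zeroth-order optimization (Duchi et al., 2015) show that function values cost a factor $d$ on *some* convex problems. We are not aware of a growing lower bound on the variance ratio that holds loss by loss over a general convex class. We obtain three results.

**(i) A square-root law.** For Gaussian data, we find the worst-case ratio up to universal constants for every shift operator, and with its exact asymptotic constant in the isotropic case.

**(ii) A reverse Poincaré inequality.** We determine how small the variance of a convex function of a Gaussian vector can be relative to its mean squared gradient. The closest geometric results are those of Ball (1993) and Nazarov (2003), by which the maximal Gaussian perimeter of a convex set has order $d^{1/4}$. Our extremal losses adapt Nazarov's random polytopes.

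**(iii) Other distributions.** We bound the worst-case ratio on both sides for general densities. The bounds match for regular i.i.d. features and for a family of radial laws.

## 2 Comparing the Two Estimators

This section defines the quantity we study. The parameter $\theta$ is fixed. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 1 (Shift and Convex Loss).** The data are $Z=U+\Pi(\theta)\in\mathbb R^d$, and the Jacobian $J$ of $\Pi$ at $\theta$ is nonzero. The vector $U$ has a positive, weakly differentiable density $p$, whose score $s=-\nabla\log p$ satisfies $\mathbb E\|s(U)\|^2<\infty$. The loss $z\mapsto\ell(z;\theta)$ is convex, and $\mathbb E[\ell(Z;\theta)^2]<\infty$.

The one-sample reparameterization estimator and the score function estimator with baseline $m\in\mathbb R$ are
$$
G^{\rm RP}=J^T\nabla_z\ell(Z;\theta),\qquad G^{\rm SF}_m=(\ell(Z;\theta)-m)\,J^Ts(U).
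$$
Whenever $\nabla_z\ell$ is integrable, integration by parts shows that they have the same mean. Set
$$
V_{\rm RP}=\operatorname{Tr}\operatorname{Cov}(G^{\rm RP}),\qquad V_{\rm SF}=\inf_m\operatorname{Tr}\operatorname{Cov}(G^{\rm SF}_m),\qquad M=\mathbb E\|G^{\rm RP}\|^2\ge V_{\rm RP}.
$$

**Definition 1 (Worst-Case Gain).** The *gain* of a loss is $V_{\rm SF}/V_{\rm RP}$. A loss satisfying Assumption 1 is *$\kappa$-admissible* if
$$
0<M<\infty\qquad\text{and}\qquad\mathbb E\|G^{\rm RP}\|^4\le\kappa M^2 .
$$
The *worst-case gain* $\Gamma(\kappa)$ is the infimum of the gain over $\kappa$-admissible losses with $V_{\rm RP}>0$.

The gain is the ratio of the sample sizes that the two estimators need to reach the same mean squared error. The kurtosis bound limits the contribution of rare events: by Cauchy–Schwarz, every event $B$ satisfies
$$
\mathbb E\big[\|G^{\rm RP}\|^2\mathbf 1_B\big]\le M\sqrt{\kappa\,\mathbb P(B)}.\tag{1}
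$$

**Example 1 (Quadratic and Hinge Losses).** Let $Z\sim\mathcal N(0,I_d)$ and $J=I_d$. The loss $\|z\|^2/2$ is $3$-admissible and has gain $1+d/2$ (Cyffers et al., 2024). The hinge loss $(z_1-r)_+$ has kurtosis $1/q$, where $q=\mathbb P(Z_1>r)$. By Lemma 3 below, its gain is at most $(2+2d/r^2)/(1-q)$, which tends to $2$ as $r\to\infty$. Some control of rare events is therefore necessary for any guarantee that grows with $d$.

## 3 Worst-Case Gain for Gaussian Data

In this section and the next, $U$ is Gaussian with covariance $\Sigma\succ0$. Write $Z=z_0+\Sigma^{1/2}X$ with $X\sim\mathcal N(0,I_d)$, and set
$$
f(x)=\ell(z_0+\Sigma^{1/2}x;\theta),\qquad \sigma^2=\operatorname{Var}f(X),\qquad A=\Sigma^{-1/2}JJ^T\Sigma^{-1/2}.
$$
The estimators are the images of $\nabla f(X)$ and $(f(X)-m)X$ under $J^T\Sigma^{-1/2}$. Thus $M=\mathbb E[\nabla f^TA\nabla f]$, and $\Gamma$ depends on the model only through $A$.

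**Theorem 1 (Square-Root Law).** *Let $A$ be a multiple of $I_d$. If $d,\kappa\to\infty$ with $\log\kappa=o(d)$, then*
$$
\Gamma(\kappa)=(1+o(1))\sqrt{\frac d{\log\kappa}}.
$$

The next result covers all shift operators and is non-asymptotic. From now on,
$$
t=\log\kappa,\qquad \tau_A=\|A\|_F\sqrt t+\|A\|\,t .
$$

**Theorem 2 (Arbitrary Shift Operators).** *For every $d$, every $A\neq0$ and every $t\ge5$,*
$$
c\left(1+\frac{\operatorname{Tr}A}{\tau_A}\right)\le\Gamma(\kappa)\le80\left(1+\frac{\operatorname{Tr}A}{\tau_A}\right).
$$

For fixed $\kappa$, the guaranteed gain is therefore of order $\operatorname{Tr}A/\|A\|_F$. This is the square root of the effective number of directions in which the population moves. For $A=I_d$, the gain diverges exactly when $\log\kappa=o(d)$.

The lower bounds in both theorems are derived in Section 4. The upper bounds are proved in Appendix A.4 using the losses
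$$
f(x)=\max_{j\le N}\,(a_j^Tx-r)_+ .\tag{2}
$$
This is the hinge loss incurred by one class under a linear classifier with $N$ competing classes. For $A=I_d$ and fixed $\kappa$, we take $\log N$ of order $\sqrt d$. The loss then has a unit gradient wherever it is positive, but its values are only of order $d^{-1/4}$, which favors the score function estimator.

## 4 Connection with Superconcentration

The Gaussian Poincaré inequality gives $\sigma^2\le\mathbb E\|\nabla f\|^2$. Functions for which it is far from tight are called *superconcentrated* (Chatterjee, 2014). Valettas (2019) studies this ratio for convex functions, and Bobkov and Houdré (1999) prove a weighted converse inequality for them. We need the largest superconcentration that convexity allows.

The starting point is that adding noise to the data raises a convex loss by at least its linearization. If the noise is too small to change the law of the data appreciably, the loss must already fluctuate by that amount. The following lemma expresses this for any distribution.

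**Lemma 1 (Added Noise).** *Let $f$ be convex, let $U$ have a density, and let $A\succeq0$. Suppose that $Q=\nabla f(U)^TA\nabla f(U)$ satisfies $\mathbb EQ=M<\infty$ and $\mathbb EQ^2\le\kappa M^2$. Let $Y=U+\sqrt h\,\xi$, where $h>0$ and $\xi\sim\mathcal N(0,A)$ is independent of $U$. For every $m$ and every event $E$ with $\mathbb P(E^c)\le1/(24\kappa)$,*
$$
hM\le8\,\mathbb E\Big[\big((f(Y)-m)^2+(f(U)-m)^2\big)\mathbf 1_E\Big].
$$

*Proof.* Given $U$, the variable $W=\nabla f(U)^T\xi$ is $\mathcal N(0,Q)$. Hence $\mathbb EW_+^2=M/2$ and $\mathbb EW_+^4\le\frac32\kappa M^2$. Cauchy–Schwarz gives $\mathbb E[W_+^2\mathbf 1_{E^c}]\le M/4$, so $\mathbb E[W_+^2\mathbf 1_E]\ge M/4$. By convexity, $\sqrt h\,W\le f(Y)-f(U)$, and therefore $hW_+^2\le2(f(Y)-m)^2+2(f(U)-m)^2$. ∎

**Theorem 3 (Reverse Poincaré Inequality).** *Let $\Lambda(\kappa)$ be the supremum of $\mathbb E[\nabla f^TA\nabla f]/\operatorname{Var}f(X)$ over $\kappa$-admissible convex functions $f$.*

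*(a) For $t\ge5$, we have $\tau_A/40\le\Lambda(\kappa)\le96\,\tau_A$.*

*(b) If $A=I_d$ and $d,\kappa\to\infty$ with $\log\kappa=o(d)$, then $\Lambda(\kappa)=(1+o(1))\sqrt{d\log\kappa}$.*

*Proof of the upper bound in (a).* Take $U=X$ and $h=1/(4\tau_A)$ in Lemma 1. Let $L$ be the density of $Y\sim\mathcal N(0,I+hA)$ relative to the law of $X$. Write $Y=(I+hA)^{1/2}X'$ with $X'$ standard Gaussian. Since $\log(1+x)\ge x-x^2/2$ for $x\ge 0$,
$$
\log L(Y)=\tfrac h2X'^TAX'-\tfrac12\log\det(I+hA)\le\tfrac h2\big(X'^TAX'-\operatorname{Tr}A\big)+\tfrac{h^2}4\|A\|_F^2 .
$$
By the Laurent–Massart inequality, recalled as (T1) in Appendix A.1, the right side is at most $2h\tau_A+1/(64t)<\log2$ outside an event of probability $e^{-2t}\le1/(24\kappa)$. Lemma 1 with $E=\{L(Y)\le2\}$ and $m=\mathbb Ef(X)$ gives $hM\le8(2\sigma^2+\sigma^2)$. ∎

The other bounds are proved in Appendices A.3 and A.4. For $A=I_d$ and fixed $\kappa$, an upper bound of order $\sqrt d$ can also be obtained from Ball's theorem and the coarea formula, but that argument loses a power of $\kappa$.

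To return to the estimators, we use the following lemma, proved in Appendix A.2.

**Lemma 2 (Score Function Variance).** *For every convex, square-integrable $f$,*

*(a) $V_{\rm SF}\ge c\,(M+\sigma^2\operatorname{Tr}A)$;*

*(b) $V_{\rm SF}\ge(d-C\sqrt d)\,\sigma^2$ if $A=I_d$.*

Since $V_{\rm RP}\le M\le\Lambda(\kappa)\sigma^2$, parts (a) of Lemma 2 and Theorem 3 give the lower bound in Theorem 2. Parts (b) give the lower bound in Theorem 1, because rescaling $A$ does not change the gain.

**Remark 1 (Few Linear Scores).** Suppose that $A=I_d$ and that the loss depends on the data through $k$ linear scores. Applying Theorem 3(a) on their span shows that the gain is at least $cd/(\sqrt{kt}+t)$. For the binary linear classifiers of Cyffers et al. (2024), conditionally on a Gaussian shifted class, we have $k=1$. The full order $d$ is then retained at fixed kurtosis.

## 5 Beyond Gaussian Data

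In this section, we identify the properties of the distribution that govern the exponent. Let $\mathcal I=\mathbb E\|s(U)\|^2$ be the Fisher information.

**Assumption 2.** The Jacobian is $J=I_d$, the density $p$ is even and belongs to the Sobolev space $W^{2,1}(\mathbb R^d)$, and $\mathbb E\|U\|^2<\infty$.

**Theorem 4 (General Densities).** *Suppose that Assumptions 1 and 2 hold and that $\kappa\ge4$.*

*(a) If $\mathbb P(\|s(U)\|^2<\mathcal I/2)\le1/(120\kappa)$, then*
$$
\Gamma(\kappa)\ge\frac{\mathcal I}{1440\,\kappa\,\|\Delta p\|_{L^1}}-1 .
$$

*(b) Let $d\ge100$, $R>0$ and $32/d\le w\le1$. If $\mathbb E\big[(\|U\|/R-1)^2\|s(U)\|^2\big]\le w^2\mathcal I$, then*
$$
\Gamma(\kappa)\le C\,\mathcal I R^2w/d .
$$

Here $1/\|\Delta p\|_{L^1}$ measures how much noise can be added without changing the law appreciably, and $w$ is the relative width of the shell that carries the data. The two bounds match in the following examples, where $\kappa\ge4$ is fixed and $d\to\infty$. The proofs are in Appendix A.5.

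**Example 2 (Independent Features).** Let the coordinates be i.i.d. with a fixed even, positive, $C^2$ density $p_1$. Suppose that $x^8$, $(p_1'/p_1)^4$ and $(p_1''/p_1)^2$ are integrable under $p_1$, as holds for the logistic law. Then $\Gamma(\kappa)=\Theta(\sqrt d)$.

**Example 3 (Every Exponent Occurs).** Fix $\alpha\in(0,1)$ and let $p(u)\propto\exp(-\|u\|^\nu)$ with $\nu=d^{1-2\alpha}$. Then $\Gamma(\kappa)=\Theta(d^\alpha)$.

Shell width plays a similar role in the perimeter bounds of Livshyts (2014) for radial log-concave measures.

## 6 Conclusion

On isotropic Gaussian data, reparameterization beats the optimally centered score function estimator by a diverging factor on every convex loss whose gradient kurtosis is subexponential in $d$. At fixed kurtosis, the guaranteed factor is of order $\sqrt d$, so the quadratic example overstates it by a square.

Our results concern shifts and constant baselines. It remains open how the exponent changes under richer control variates, or under push-forward maps that also rescale the data.

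## References

- K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- S. Bobkov and C. Houdré. A converse Gaussian Poincaré-type inequality for convex functions. *Statist. Probab. Lett.*, 1999.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- E. Cyffers, M. S. Pydi, J. Atif and O. Cappé. Optimal classification under performative distribution shift. *NeurIPS*, 2024. arXiv:2411.02023.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- J. Domke. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
- Z. Izzo, L. Ying and J. Zou. How to learn when data reacts to your model: performative gradient descent. *ICML*, 2021.
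- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- G. Livshyts. Maximal surface area of a convex set in $\mathbb R^n$ with respect to log concave rotation invariant measures. *GAFA Seminar Notes*, 2014.
- S. Mohamed, M. Rosca, M. Figurnov and A. Mnih. Monte Carlo gradient estimation in machine learning. *JMLR*, 2020.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *GAFA Seminar Notes*, 2003.
- G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018. arXiv:1611.01723.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.
- D. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
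- P. Valettas. On the tightness of Gaussian concentration for convex functions. *J. Anal. Math.*, 2019. arXiv:1706.09446.
- M. Xu, M. Quiroz, R. Kohn and S. Sisson. Variance reduction properties of the reparameterization trick. *AISTATS*, 2019. arXiv:1809.10330.

## A Supplementary Material

### A.1 Tools

Let $\gamma$ be the density of $X$, let $S=\|X\|^2-d$, and let $\zeta\sim\mathcal N(0,1)$. We use the following known facts.

**(T1)** (Laurent and Massart, 2000, Lemma 1.) For nonzero $A\succeq0$ and $y>0$, each of the events
$$
X^TAX-\operatorname{Tr}A\ge2\|A\|_F\sqrt y+2\|A\|y,\qquad X^TAX-\operatorname{Tr}A\le-2\|A\|_F\sqrt y
$$
has probability at most $e^{-y}$.

**(T2)** (Moderate deviations; Dembo and Zeitouni, 1998, Theorem 3.7.1.) If $\sqrt d\ll b\ll d$, then $\log\mathbb P(S\ge b)\sim-b^2/(4d)$.

**(T3)** (Paouris and Valettas, 2018.) If $f$ is convex with variance $\sigma^2\in(0,\infty)$, then $\mathbb P(f(X)\le\operatorname{med}f-y\sigma)\le e^{-cy^2}$ for $y>0$. Since $|\operatorname{med}f-\mathbb Ef|\le\sigma$, integrating gives
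$$
\|(f-\mathbb Ef+K\sigma)_-\|_{L^4(\gamma)}\le C\sigma e^{-cK^2}\qquad(K\ge0).\tag{3}
$$

**(T4)** The maximum of $N\ge2$ independent copies of $|\zeta|$ has mean at most $C\sqrt{\log N}$ and variance at most $C/\log N$ (see Chatterjee, 2014; Valettas, 2019).

**(T5)** Let $q(r)=\mathbb P(\zeta>r)$. On $r>0$, the function $q(r)e^{r^2/2}$ decreases, and the hazard rate $-q'/q$ increases and is at most $r+1/r$. In particular, $1/q(r)\le4e^{r^2}$ for $r\ge1$.

We also need an elementary inequality. A smooth convex $v\ge0$ satisfies $\Delta(v^2/2)\ge\|\nabla v\|^2$. By mollification, every convex $v\ge0$ and every smooth, compactly supported $\phi\ge0$ satisfy
$$
\int\|\nabla v\|^2\phi\le\frac12\int v^2\Delta\phi .\tag{4}
$$
Letting $\phi$ tend to $\gamma$ through dilated cutoffs gives, when $\mathbb E[v^2\|X\|^2]<\infty$,
$$
2\,\mathbb E\|\nabla v\|^2\le\mathbb E[v^2S].\tag{5}
$$

### A.2 Proof of Lemma 2

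**(a)** We first show that every convex $u:\mathbb R\to\mathbb R$ with $V^2:=\operatorname{Var}(\zeta u(\zeta))<\infty$ satisfies
$$
\mathbb Eu(\zeta)^2+\mathbb Eu'(\zeta)^2\le CV^2.\tag{6}
$$
Let $g=\mathbb E[\zeta u(\zeta)]$. Since $\int_{-4}^4(xu(x)-g)^2dx\le CV^2$, there is $y\in[1,2]$ such that $u(x)=g/x+O(V)$ at all four points $x=-2y,-y,y,2y$. The three successive secant slopes are, up to $O(V)$,
$$
-\frac g{2y^2},\qquad\frac g{y^2},\qquad-\frac g{2y^2}.
$$
They are nondecreasing, which forces $g=O(V)$. Thus the four values and three slopes are all $O(V)$, and so are the coefficients of a supporting line $l$ of $u$ at $y$.

The function $v=u-l$ is convex and nonnegative. Since $\mathbb E[\zeta^2u^2]=V^2+g^2$, it satisfies $\mathbb E[\zeta^2v^2]=O(V^2)$. Inequality (5) in dimension one gives $\mathbb Ev^2+2\mathbb Ev'^2=O(V^2)$, and (6) follows.

Now rotate so that $A=\operatorname{diag}(\lambda_i)$, and let $u=f-m$. Conditioning on all coordinates but the $i$-th and applying (6),
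$$
\operatorname{Tr}\operatorname{Cov}(G_m^{\rm SF})=\sum_i\lambda_i\operatorname{Var}(uX_i)\ge c\sum_i\lambda_i\big(\mathbb Eu^2+\mathbb E(\partial_iu)^2\big)\ge c\,(\sigma^2\operatorname{Tr}A+M).
$$

**(b)** We may assume that $\mathbb E[u^2\|X\|^2]<\infty$. By (5), $\mathbb E[u_+^2S]\ge0$. By (3),
$$
\|u_-\|_{L^4}\le C\sigma+|\mathbb Eu|\le C\|u\|_{L^2}.
$$
Since $\mathbb ES^2=2d$, it follows that $\mathbb E[u_-^2S]\ge-C\sqrt d\,\mathbb Eu^2$. Hence $\mathbb E[u^2\|X\|^2]\ge(d-C\sqrt d)\,\mathbb Eu^2$. We conclude using $\mathbb Eu^2\ge\sigma^2$ and Bessel's inequality $\|\mathbb E[uX]\|^2\le\sigma^2$. ∎

### A.3 Proof of the Upper Bound in Theorem 3(b)

Fix $\eta\in(0,1)$ and set
$$
\tau=\sqrt{dt},\qquad K=t^{1/4},\qquad \delta=K^{-3},\qquad f_0=f-\mathbb Ef,\qquad F=f_0+K\sigma .
$$
All asymptotic estimates are uniform over admissible $f$. Since $\nabla f=0$ almost everywhere on $\{F=0\}$, it suffices to bound the contributions of $\{F>0\}$ and $\{F<0\}$ to $M$.

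**Step 1: the region $F>0$.** Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ below $(2+2\eta)\tau$ and to $0$ above $(2+3\eta)\tau$, with $|\chi'|\le C/(\eta\tau)$ and $|\chi''|\le C/(\eta\tau)^2$. For $\phi=\chi(S)\gamma$,
$$
D:=\frac{\Delta\phi}\gamma=S\chi(S)+(2d-4\|x\|^2)\chi'(S)+4\|x\|^2\chi''(S)=S\chi(S)+o(\sqrt d).
$$
The last equality holds uniformly in $x$, because $\|x\|^2\le2d$ on the support and $d/\tau=o(\sqrt d)$. Eventually, therefore,
$$
\mathbb ED=0,\qquad\|D\|_{L^2(\gamma)}\le2\sqrt d,\qquad D\le(2+4\eta)\tau .
$$
Expand $F_+^2=f_0^2+2K\sigma f_0+K^2\sigma^2-F_-^2$. Then (4), Cauchy–Schwarz and (3) give
$$
\mathbb E\big[\|\nabla f\|^2\mathbf 1_{F>0}\,\chi(S)\big]\le\tfrac12\mathbb E[F_+^2D]\le(1+2\eta)\tau\sigma^2+CK\sqrt d\,\sigma^2 .
$$
Here $K\sqrt d=o(\tau)$. By (T1) with $y=(1+\eta)t$, and since $t=o(\tau)$, eventually $\mathbb P(\chi(S)<1)\le e^{-(1+\eta)t}$. By (1), removing the cutoff costs at most $Me^{-\eta t/2}$. Thus
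$$
\mathbb E\big[\|\nabla f\|^2\mathbf 1_{F>0}\big]\le(1+2\eta+o(1))\,\tau\sigma^2+o(M).\tag{7}
$$

**Step 2: small gradients in $F<0$.** Let $h=1/\tau$. Among the points of differentiability, define the steep set
$$
\mathcal T=\{x:-\delta\sqrt h\,\|\nabla f(x)\|\le F(x)<0\}.
$$
On $\{F<0\}\setminus\mathcal T$, we have $\|\nabla f\|^2\le\tau F_-^2/\delta^2$ almost everywhere. By (3), this region contributes at most $C\tau K^6e^{-cK^2}\sigma^2=o(\tau\sigma^2)$.

**Step 3: steep points on a line.** To handle $\mathcal T$, we count crossings along a random path, in the spirit of Kane (2011). Let $g:\mathbb R\to\mathbb R$ be convex, and let $I$ be the set of points of differentiability $y\in[-1,1]$ with $-\delta|g'(y)|\le g(y)<0$. For $\delta\le1/2$, we claim that
$$
\int_Ig'(y)^2dy\le4\delta\,\big(g(2)^2+g(-2)^2\big).\tag{8}
$$
If $y\in I$ and $g'(y)>0$, then $g\ge0$ on $[y+\delta,\infty)$. All such points therefore lie in an interval of length $\delta$. They also satisfy $g(2)\ge g(y)+g'(y)\ge g'(y)/2$. Points with negative slope are symmetric, which proves (8).

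**Step 4: averaging over lines.** For $|y|\le2$, let $X_y=X+y\sqrt h\,\xi$, with $\xi$ an independent standard Gaussian vector. Then $X_y\sim\mathcal N(0,vI_d)$, where $v=1+y^2h$. Let $\mathcal G=\{x:|\|x\|^2-d|\le5\tau\}$. The density $L_y$ of $X_y$ relative to $\gamma$ satisfies, on $\mathcal G$,
$$
|\log L_y|=\Big|\tfrac S2\big(1-\tfrac1v\big)+\tfrac d2\big(1-\tfrac1v-\log v\big)\Big|\le10\tau h+4dh^2\le11 .
$$
By (T1) and $(v-1)d=o(\tau)$, eventually $\mathbb P(X_y\notin\mathcal G)\le2e^{-2t}$ for all $|y|\le2$.

For $|y|\le1$, let $B_y$ be the event
$$
X_y\in\mathcal T\cap\mathcal G,\qquad|\nabla f(X_y)^T\xi|\ge\|\nabla f(X_y)\|,\qquad X_2,X_{-2}\in\mathcal G .
$$
Apply Step 3 to $g(y)=F(X_y)$. On $B_y$, we have $g'(y)^2\ge h\|\nabla f(X_y)\|^2$ and hence $y\in I$. Taking expectations in (8) on the event $X_{\pm2}\in\mathcal G$ gives
$$
h\int_{-1}^1\mathbb E\big[\|\nabla f(X_y)\|^2\mathbf 1_{B_y}\big]dy\le8e^{11}\delta\,(1+K^2)\,\sigma^2.\tag{9}
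$$

Given $X_y$, the vector $\xi$ is Gaussian with covariance $I_d/v\succeq I_d/2$. Whatever its conditional mean, the second condition in $B_y$ has conditional probability at least $c_0=\mathbb P(|\zeta|\ge\sqrt2)$. We account for the third condition by Cauchy–Schwarz. Using the bounds on $L_y$, and then (1),
$$
\begin{aligned}
\mathbb E\big[\|\nabla f(X_y)\|^2\mathbf 1_{B_y}\big]
&\ge c_0e^{-11}\,\mathbb E\big[\|\nabla f(X)\|^2\mathbf 1_{X\in\mathcal T\cap\mathcal G}\big]-\big(e^{11}\kappa M^2\cdot4e^{-2t}\big)^{1/2}\\
&\ge c\,\mathbb E\big[\|\nabla f(X)\|^2\mathbf 1_{X\in\mathcal T}\big]-CMe^{-t/2}.
\end{aligned}
$$
Since $\delta(1+K^2)\to0$, inequality (9) shows that $\mathcal T$ contributes $o(\tau\sigma^2)+o(M)$.

Adding this to (7) and Step 2 gives $(1-o(1))M\le(1+2\eta+o(1))\tau\sigma^2$. Since $\eta$ is arbitrary, the bound follows. ∎

### A.4 Extremal Losses

This subsection proves the upper bounds in Theorems 1 and 2 and the lower bounds in Theorem 3.

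**Lemma 3 (Multiclass Hinge Losses).** *Let $f$ be given by (2), with $r>0$ and unit vectors satisfying $a_j^TAa_j=\omega>0$ for all $j$. Let $q=q(r)$ and $P=\mathbb P(f(X)>0)$. Then $f$ is $(1/P)$-admissible, and*
$$
\frac M{\sigma^2}\ge\frac P{Nq}\cdot\frac{\omega r^2}2,\qquad
\frac{V_{\rm SF}}{V_{\rm RP}}\le\frac{2Nq}{P(1-P)}\left(1+\frac{\operatorname{Tr}A}{\omega r^2}\right).
$$

*Proof.* Almost surely, $\|G^{\rm RP}\|^2=\omega\mathbf 1_{f>0}$. Thus $M=\omega P$ and the kurtosis is $1/P$. Cauchy–Schwarz gives $V_{\rm RP}\ge\omega P(1-P)$.

By (T5), $q(r+y)\le qe^{-ry}$ for $y\ge0$, so $\mathbb E(\zeta-r)_+^2\le2q/r^2$. Since $f^2\le\sum_j(a_j^Tx-r)_+^2$, we get $\sigma^2\le2Nq/r^2$. Two integrations by parts give $\mathbb E[(\zeta^2-1)(\zeta-r)_+^2]=2q$. Decomposing $X$ along $a_j$ and its orthogonal complement,
$$
\mathbb E\big[(a_j^TX-r)_+^2\,X^TAX\big]=\operatorname{Tr}A\cdot\mathbb E(\zeta-r)_+^2+2\omega q .
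$$
The baseline $m=0$ therefore gives $V_{\rm SF}\le2Nq\,(\omega+\operatorname{Tr}A/r^2)$. ∎

**Construction for Theorems 1 and 3(b).** Take $A=I_d$, so that $\omega=1$, and let $\tau=\sqrt{dt}$. Fix $\eta\in(0,1/4)$ and set
$$
r^2=2(1-2\eta)\tau,\qquad b=2(1-\eta)\tau,\qquad\beta=\mathbb P(S\ge b),\qquad N=\lceil\eta\beta/q\rceil .
$$
By (T2), $\log(1/\beta)\sim(1-\eta)^2t$.

Draw the $a_j$ independently and uniformly on the sphere. The function $H(x)=\mathbb P_a(a_1^Tx>r)$ is radial and nondecreasing in $\|x\|$, with $\mathbb EH(X)=q$. Hence $H(x)\le q/\beta$ whenever $\|x\|^2\le d+b$. For these $x$ we have $(N-1)H(x)\le\eta$, and Bonferroni's inequality gives $\mathbb P_a(f(x)>0)\ge(1-\eta)NH(x)$. Integrating over $x$,
$$
\mathbb E_aP\ge(1-\eta)\,Nq\;\mathbb P(S\le b\mid X^{(1)}>r),
$$
where $X^{(1)}$ is the first coordinate of $X$.

By (T5), under this conditioning $(X^{(1)})^2-r^2$ is stochastically dominated by an exponential variable of mean $2$. Thus $S-r^2$ has conditional second moment $O(d)$. Since $b-r^2=2\eta\tau\gg\sqrt d$, the conditional probability tends to $1$.

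Some choice of the $a_j$ therefore has $(1-\eta-o(1))Nq\le P\le Nq=o(1)$. Eventually its kurtosis is at most $2/(\eta\beta)\le e^t$. Lemma 3 gives
$$
\Lambda(\kappa)\ge(1-\eta-o(1))(1-2\eta)\sqrt{dt},\qquad
\Gamma(\kappa)\le\frac{1+o(1)}{(1-\eta)(1-2\eta)}\sqrt{\frac dt}.
$$
Letting $\eta\to0$ completes both proofs. ∎

**Construction for Theorems 2 and 3(a).** It suffices to find a $\kappa$-admissible loss (2) with $Nq/2\le P\le1/2$ and $\omega r^2\ge\tau_A/10$. Lemma 3 then gives the constants $80$ and $1/40$. We build two losses and keep the one with the larger $\omega r^2$.

For the first, take $N=1$, let $a_1$ be a top eigenvector of $A$, and let $r^2=t/5$. Then $P=q$, the kurtosis is at most $4e^{t/5}\le e^t$, and $\omega r^2=\|A\|t/5$.

For the second, write $A=\operatorname{diag}(\lambda_i)$. Give each $a_j$ the coordinates $\pm\sqrt{\lambda_i/\operatorname{Tr}A}$, with independent uniform signs, and set
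$$
r^2=\frac{\operatorname{Tr}A}{\|A\|_F}\sqrt{t/5}\ \ge1,\qquad N=\left\lceil\frac{e^{-2t/5}}{8q}\right\rceil .
$$
Then $\omega=\|A\|_F^2/\operatorname{Tr}A$, so $\omega r^2=\|A\|_F\sqrt{t/5}$.

Two jointly Gaussian standard variables with correlation $\rho$ both exceed $r$ with probability at most
$$
4q^2e^{2r^2|\rho|}.\tag{10}
$$
For $|\rho|\ge1/2$, this follows from $1/q\le4e^{r^2}$. For $|\rho|<1/2$, bound the exponent of the joint density using the top eigenvalue $1+|\rho|$ of the covariance. The probability is then at most $\sqrt3\,q(r')^2$, where $r'=r/\sqrt{1+|\rho|}\ge r-r|\rho|/2$. The hazard rate is at most $2r$ on $[r',r]$, so $q(r')\le qe^{r^2|\rho|}$, which proves (10).

The correlation $\rho=a_1^Ta_2$ is a Rademacher sum with variance $\|A\|_F^2/(\operatorname{Tr}A)^2$. Hence $\mathbb E_ae^{2r^2|\rho|}\le2e^{2t/5}$. By Bonferroni's inequality,
$$
\mathbb E_aP\ge Nq-\binom N2\,8q^2e^{2t/5}\ge Nq/2 .
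$$
Choose signs for which $P\ge Nq/2$. Then $1/P\le16e^{2t/5}\le e^t$, and $P\le Nq\le q+1/8\le1/2$. ∎

### A.5 Proofs for Section 5

Write $f(u)=\ell(u+\Pi(\theta);\theta)$.

**Theorem 4(a).** Let $\varepsilon=1/(120\kappa)$ and $h=4\varepsilon/\|\Delta p\|_{L^1}$. Let $p_h$ be the density of $Y=U+\sqrt h\,\xi$, with $\xi$ an independent standard Gaussian vector. The heat equation gives $\|p_h-p\|_{L^1}\le\frac h2\|\Delta p\|_{L^1}$. The laws of $Y$ and $U$ are therefore within total variation distance $\varepsilon$.

Set $\mathcal H=\{\|s\|^2\ge\mathcal I/2\}$. The events $U\notin\mathcal H$, $Y\notin\mathcal H$ and $p_h(Y)>2p(Y)$ have probabilities at most $\varepsilon$, $2\varepsilon$ and $2\varepsilon$. The last bound holds because $p_h\le2(p_h-p)$ wherever $p_h>2p$. Lemma 1, applied to the complement of their union, gives for every $m$
$$
hM\le24\,\mathbb E\big[(f(U)-m)^2\mathbf 1_{U\in\mathcal H}\big]\le\frac{48}{\mathcal I}\,\mathbb E\|G_m^{\rm SF}\|^2 .
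$$
The common mean of the estimators has squared norm at most $M$. Hence $V_{\rm SF}\ge(h\mathcal I/48-1)M$, which proves the claim. ∎

**Theorem 4(b).** Let $N=\lceil e^{1/w}\rceil$ and $f(u)=\max_{j\le N}|a_j^Tu|$, with independent $a_j\sim\mathcal N(0,I_d)$. By (T1), all the $\|a_j\|^2$ lie in $[d/2,2d]$ with probability at least $1-2Ne^{-d/16}\ge3/4$. On this event, $f$ is $4$-admissible. Since $f$ and $p$ are even, the mean gradient vanishes, and $V_{\rm RP}=M\ge d/2$.

For fixed $u\ne0$, the variable $f(u)/\|u\|$ has the law of the maximum in (T4). Let $\mu$ be its mean and take $m=R\mu$. Then
$$
\mathbb E_a(f(u)-m)^2\le Cw\|u\|^2+\frac Cw(\|u\|-R)^2\le C'R^2\Big(w+\frac{(\|u\|/R-1)^2}w\Big).
$$
Integrating against $\|s\|^2p$ gives $\mathbb E_aV_{\rm SF}\le C\mathcal IR^2w$. By Markov's inequality, twice this bound holds with probability at least $1/2$. Some choice of the $a_j$ therefore satisfies both requirements. ∎

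**Example 2.** Rescale so that $p_1$ has unit variance, which leaves $\Gamma$ unchanged. We have $\mathcal I=\Theta(d)$, and $\|s\|^2/\mathcal I\to1$ in $L^2$. Moreover, $\Delta p/p=\sum_i(p_1''/p_1)(u_i)$ is a sum of independent centered variables, so $\|\Delta p\|_{L^1}=O(\sqrt d)$. Part (a) gives the lower bound.

For $R=\sqrt d$, we have $|\|U\|/R-1|\le|\|U\|^2/d-1|$, whose $L^4$ norm is $O(d^{-1/2})$. By Cauchy–Schwarz, part (b) applies with $w=\Theta(d^{-1/2})$ and gives the upper bound. ∎

**Example 3.** The variable $T=\|U\|^\nu$ has the Gamma law with shape $a=d/\nu=d^{2\alpha}$. For $d\ge3$, we have $p\in W^{2,1}$, and
$$
\|s\|^2=\frac{\nu^2T^2}{\|U\|^2},\qquad\frac{\Delta p}p=\frac{\nu^2T}{\|U\|^2}\Big(T-a-1+\frac2\nu\Big).
$$
Set $R=a^{1/\nu}$. Stirling's formula gives $\mathbb E(T/a)^y\to1$ whenever $|y|=o(\sqrt a)$, and we have $1/\nu=o(\sqrt a)$. Thus every fixed mixed moment of $T/a$ and $\|U\|/R$, positive or negative, tends to $1$.

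It follows that $\mathcal I\sim d^2/R^2$ and that $\|s\|^2/\mathcal I\to1$ in $L^2$. Since $\operatorname{Var}T=a$, Cauchy–Schwarz gives $\|\Delta p\|_{L^1}=O(\mathcal I/\sqrt a)$. Part (a) yields $\Gamma(\kappa)=\Omega(d^\alpha)$.

Finally, $\log(T/a)$ has $L^8$ norm $O(a^{-1/2})$. Apply $|e^y-1|\le|y|(1+e^y)$ with $y=\nu^{-1}\log(T/a)$. This shows that $\|U\|/R-1$ has $L^4$ norm $O(1/(\nu\sqrt a))=O(d^{\alpha-1})$. Part (b) applies with $w=\Theta(d^{\alpha-1})$ and gives $\Gamma(\kappa)=O(d^\alpha)$. ∎
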